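# A short proof of the equivalent kriging bound under a joint envelope condition

Claude

*Autonomous unpublished manuscript*

**Keywords:** Discrepancy; Equivalent kernel; Kriging

**Abstract**

Equivalent kriging replaces the kriging weights by a kernel that does not depend on the individual observation sites. Kleiber and Nychka (2015) bound the error of this replacement in the plane, for designs of small discrepancy, when the kernel and its derivatives have an exponential envelope. We give a short, self-contained proof of their inequality, with their constant, from the fundamental theorem of calculus and one elementary integral. The argument works in every dimension. Like the original argument, it needs the envelope to cover derivatives taken jointly in both arguments of the kernel. The printed hypothesis lists derivatives in one argument only, and we show that under this literal reading the inequality is false. For that reading we prove a bound with the same decay, whose constant and smallness condition also involve the design density.

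## 1. Introduction

A kriging predictor is a weighted average of the data, and for a large spatial dataset the weights are expensive to find. When there is a nugget effect, they can often be approximated by an equivalent kernel. This idea was developed for splines by Silverman (1984) and Messer (1991), among others, and for spatial prediction by Zhang and Stein (1993) and Furrer and Nychka (2007). Kleiber and Nychka (2015), hereafter KN, turned it into a computational method. Their main theoretical result, Proposition 3 of that paper, bounds the approximation error by a multiple of the design discrepancy that decays exponentially with distance.

The proof in KN follows the one-dimensional analysis of Nychka (1995), which builds on Cox (1983). The error is expanded in a series, whose validity is referred to an unpublished manuscript. Each term is then bounded, together with its first and second derivatives, by a simultaneous induction. The induction uses a convolution lemma of Nychka (1995) and treats the interior and the edges of the domain separately. We know of no other proof in the plane.

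We keep the series, but estimate each term in one step, as an integral over a chain of points. All interior and boundary contributions are dominated by a single product measure, chosen so that the chain can be integrated by inspection. No derivatives of the terms have to be tracked, and the validity of the series follows from the same estimate.

The hypothesis needs one correction. Both proofs differentiate the kernel in its two arguments at once, whereas the condition displayed in KN mentions one argument only. Proposition 1 proves the inequality under the joint condition. Proposition 2 shows that it cannot be proved under the displayed condition alone, and Proposition 3 gives a replacement for that case.

### 1.1. Kriging weights

As in the proofs of KN, the domain is the unit cube, here $[0,1]^d$. Let $F_n$ be the empirical distribution function of the sites $\mathbf s_1,\dots,\mathbf s_n$, and let $F$ be a distribution function on the cube with bounded density $f$. Put

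$$\Delta=F-F_n,\qquad D_n=\sup_{\mathbf s}|\Delta(\mathbf s)|.$$

Let $\mathcal C$ be the Hilbert space whose reproducing kernel is the covariance $k$, with inner product $\langle\cdot,\cdot\rangle$. Its members are assumed square integrable under $F$. For $\lambda>0$, the *weight function* $w_n$ and the *equivalent kernel* $G_\lambda$ are the reproducing kernels of $\mathcal C$ under, respectively,

$$\langle g,h\rangle_w=\int gh\,\mathrm dF_n+\lambda\langle g,h\rangle,\qquad \langle g,h\rangle_\lambda=\int gh\,\mathrm dF+\lambda\langle g,h\rangle. \tag{1}$$

With nugget variance $n\lambda$, the kriging predictor at $\mathbf s$ is $n^{-1}\sum_i w_n(\mathbf s,\mathbf s_i)Y(\mathbf s_i)$.

For $g=G_\lambda(\mathbf s,\cdot)$ and $h=w_n(\cdot,\mathbf t)$, the two inner products in (1) equal $G_\lambda(\mathbf s,\mathbf t)$ and $w_n(\mathbf s,\mathbf t)$. Subtracting gives

$$w_n(\mathbf s,\mathbf t)=G_\lambda(\mathbf s,\mathbf t)+\int G_\lambda(\mathbf s,\mathbf u)\,w_n(\mathbf u,\mathbf t)\,\mathrm d\Delta(\mathbf u). \tag{2}$$

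## 2. Bounding the approximation error

Fix $\alpha,\varepsilon,K_\lambda>0$ and a bandwidth $\rho=\lambda^\gamma$ with $\gamma>0$. Write

$$c=\frac1\varepsilon+\frac1\alpha,\qquad \delta_n=4c^2D_nK_\lambda/\rho .$$

For $d=2$ and $2c>1$, the inequality of KN is

$$|w_n(\mathbf s,\mathbf t)-G_\lambda(\mathbf s,\mathbf t)|\le\frac{\delta_nK_\lambda}{\rho(1-\delta_n)}\exp(-\alpha\|\mathbf s-\mathbf t\|_1/\rho). \tag{3}$$

Here $\delta_n<1$, as required in their Section 3.4. The exponential envelope condition that they display is the following.

**EEC1 assumption** For $r=0,1,2$, every partial derivative of $G_\lambda(\mathbf s,\mathbf t)$ of order $r$ in $\mathbf s$ is at most $K_\lambda\rho^{-1-r}\exp(-(\alpha+\varepsilon)\|\mathbf s-\mathbf t\|_1/\rho)$ in absolute value.

The induction in their Lemma 6 uses more than this. To bound the derivatives in $\mathbf s$ of $\int G_\lambda(\mathbf s,\mathbf u)h(\mathbf u)\,\mathrm d\Delta(\mathbf u)$, it must integrate by parts in $\mathbf u$, so both arguments of $G_\lambda$ are differentiated. We make this requirement explicit. For $A\subseteq\{1,\dots,d\}$, let $\partial^A$ denote one differentiation in each coordinate belonging to $A$.

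**Joint EEC1 assumption** For all $A,B\subseteq\{1,\dots,d\}$, the following derivatives exist, in any order, and satisfy

$$|\partial_{\mathbf s}^A\partial_{\mathbf t}^BG_\lambda(\mathbf s,\mathbf t)|\le K_\lambda\rho^{-1-|A|-|B|}\exp(-(\alpha+\varepsilon)\|\mathbf s-\mathbf t\|_1/\rho).$$

Nothing is assumed about repeated derivatives such as $\partial^2/\partial s_1^2$. Our constants are

$$b=\frac1\varepsilon+\frac1{2\alpha+\varepsilon},\qquad \kappa=2\max(2,\varepsilon)^{d-1},\qquad \theta_n=\kappa b^dD_nK_\lambda/\rho .$$

**Proposition 1.** *Let $d\ge1$. If $G_\lambda$ satisfies the joint EEC1 and $\theta_n<1$, then for all $\mathbf s,\mathbf t$,*

$$|w_n(\mathbf s,\mathbf t)-G_\lambda(\mathbf s,\mathbf t)|\le\frac{\theta_nK_\lambda}{\rho(1-\theta_n)}\exp(-\alpha\|\mathbf s-\mathbf t\|_1/\rho). \tag{4}$$

*If $d=2$ and $2c\ge1$, then $\theta_n\le\delta_n$, so the joint EEC1 implies (3) whenever $\delta_n<1$.*

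All proofs are in the Appendix. For $d>2$, inequality (4) supplies, under the joint condition, the extension that KN conjectured.

## 3. Envelopes in one argument

The EEC1 alone does not imply (3), even for a smooth covariance of rank three.

**Proposition 2.** *Let $d=2$, let $F$ be uniform, and take $\alpha=9$ and $\varepsilon=\gamma=1$, so that $2c>1$. There are a smooth covariance, constants $\lambda$ and $K_\lambda$, and a design for which the EEC1 holds and $\delta_n<1$, but (3) fails.*

In the example, a small oscillating component of the kernel resonates with the design. This makes the second term of the series as large as $D_n$, rather than $D_n^2$. A bound on the design density limits such resonance, and leads to the following result.

**Proposition 3.** *Let $d=2$, suppose $G_\lambda$ satisfies the EEC1, and set*

$$\Lambda_n=2b^2K_\lambda\rho\|f\|_\infty+\max(1,\alpha+\varepsilon)^2\theta_n .$$

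*If $\theta_n\Lambda_n<1$, then for all $\mathbf s,\mathbf t$,*

$$|w_n(\mathbf s,\mathbf t)-G_\lambda(\mathbf s,\mathbf t)|\le\frac{\theta_n(1+\Lambda_n)K_\lambda}{\rho(1-\theta_n\Lambda_n)}\exp(-\alpha\|\mathbf s-\mathbf t\|_1/\rho).$$

The natural height of a planar smoothing kernel is $K_\lambda/\rho=O(\rho^{-2})$. Under this scaling, with $\alpha$, $\varepsilon$ and $f$ fixed, $\Lambda_n$ stays bounded as $\delta_n\to0$. The EEC1 as printed then gives (3) up to a constant factor, once $\delta_n$ is small enough.

## 4. Discussion

Several ingredients of the proof are classical. Identity (2) and its iteration are taken from Cox (1983), Nychka (1995) and KN. Formula (6) below is the identity of Hlawka (1961) and Zaremba (1968); Aistleitner and Dick (2015) treat the associated inequality for general measures. Obtaining decay by testing a kernel against an exponential is the idea of Combes and Thomas (1973). The counterexample uses the finite basis form of the equivalent kernel from Section 3.2 of KN.

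The simplification comes from estimating a whole chain at once, and from adding a mass $1/\varepsilon$ to Lebesgue measure at the right end of each coordinate interval. This mass is exactly the part of an exponential integral that the boundary cuts off, so the edges need no estimates of their own. It also secures the stated constant. KN bound each of three integrals by the quantity wanted for their sum, which as written gives $3\delta_n$ in place of $\delta_n$.

We have not verified either envelope condition for particular covariance models. For a stationary kernel in the plane the joint condition involves a fourth derivative, so Proposition 3 may be the more useful result for rougher processes.

## Appendix

We measure distance in units of $\rho$. The domain becomes $[0,L]^d$ with $L=1/\rho$, while $D_n$ and the values of the kernels are unchanged. Write $G=G_\lambda$, $M=K_\lambda/\rho$ and $\beta=\alpha+\varepsilon$. Every derivative in the relevant envelope condition is now bounded by $Me^{-\beta\|\mathbf s-\mathbf t\|_1}$.

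On $[0,L]$ take Lebesgue measure plus a mass $1/\varepsilon$ at $L$, and let $\mu$ be the $d$-fold product of this measure. For a chain $\mathbf s=\mathbf u_0,\mathbf u_1,\dots,\mathbf u_j,\mathbf u_{j+1}=\mathbf t$, put

$$H_j=\prod_{i=0}^{j}e^{-\beta\|\mathbf u_i-\mathbf u_{i+1}\|_1}.$$

**Lemma 4.** *For $j\ge1$,*

$$\int H_j\,\mathrm d\mu(\mathbf u_1)\cdots\mathrm d\mu(\mathbf u_j)\le b^{dj}e^{-\alpha\|\mathbf s-\mathbf t\|_1}.$$

**Proof.** Both sides factor over coordinates, so let $d=1$. Reversing the chain if necessary, let $s\le t$. For $x\in[0,L]$, the ranges $y<x$, $x\le y<L$ and $y=L$ contribute the three terms in

$$\int e^{-\beta|x-y|}e^{\alpha y}\,\mathrm d\mu(y)\le e^{\alpha x}\left(\frac1{\alpha+\beta}+\frac{1-e^{-\varepsilon(L-x)}}{\varepsilon}+\frac{e^{-\varepsilon(L-x)}}{\varepsilon}\right)=b\,e^{\alpha x}. \tag{5}$$

Bound the last factor of $H_j$ by $e^{\alpha(u_j-t)}$, and use (5) to integrate out $u_j,\dots,u_1$ in turn. This leaves $b^je^{\alpha(s-t)}$. □

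**Proof of Proposition 1.** Let $m_A$ be Lebesgue measure on the face $\{\mathbf v:v_i=L\text{ for }i\notin A\}$, with $m_\emptyset$ the unit mass at the corner. Using $h(x)=h(L)-\int_x^Lh'$ in each coordinate gives

$$h(\mathbf u)=\sum_A(-1)^{|A|}\int \mathbb 1_{[\mathbf u\le\mathbf v]}\,\partial^Ah(\mathbf v)\,\mathrm dm_A(\mathbf v)$$

whenever these derivatives exist and are bounded. Integrate in $\mathbf u$. Since $\Delta(L,\dots,L)=0$, Fubini's theorem yields

$$\int h\,\mathrm d\Delta=\sum_{A\ne\emptyset}(-1)^{|A|}\int\Delta(\mathbf v)\,\partial^Ah(\mathbf v)\,\mathrm dm_A(\mathbf v). \tag{6}$$

Also $\mu=\sum_A\varepsilon^{|A|-d}m_A$, and $2^r\varepsilon^{d-r}\le\kappa$ for $1\le r\le d$, so

$$\sum_{A\neq\emptyset}2^{|A|}m_A\le\kappa\mu. \tag{7}$$

Now define $T_0=G$ and

$$T_j(\mathbf s,\mathbf t)=\int\prod_{i=0}^jG(\mathbf u_i,\mathbf u_{i+1})\,\mathrm d\Delta(\mathbf u_1)\cdots\mathrm d\Delta(\mathbf u_j).$$

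Apply (6) in each of $\mathbf u_1,\dots,\mathbf u_j$. Each variable occurs in just two factors. Hence $\partial_{\mathbf u_1}^{A_1}\cdots\partial_{\mathbf u_j}^{A_j}$ turns the product into $2^{|A_1|+\dots+|A_j|}$ terms, each bounded by $M^{j+1}H_j$ under the joint EEC1. By $|\Delta|\le D_n$, (7) and Lemma 4,

$$|T_j(\mathbf s,\mathbf t)|\le M^{j+1}(\kappa D_n)^j\int H_j\,\mathrm d\mu(\mathbf u_1)\cdots\mathrm d\mu(\mathbf u_j)\le M\theta_n^{\,j}e^{-\alpha\|\mathbf s-\mathbf t\|_1}. \tag{8}$$

Substituting (2) into itself $J$ times gives

$$w_n(\mathbf s,\mathbf t)-G(\mathbf s,\mathbf t)=\sum_{j=1}^JT_j(\mathbf s,\mathbf t)+\int T_J(\mathbf s,\mathbf u)\,w_n(\mathbf u,\mathbf t)\,\mathrm d\Delta(\mathbf u). \tag{9}$$

The last integral tends to zero, because $T_J\to0$ uniformly and $w_n(\cdot,\mathbf t)\in\mathcal C$ is integrable under $F+F_n$. Summing (8) over $j\ge1$ proves (4).

Finally, let $d=2$ and $2c\ge1$. We have $b\le c$, and $(\alpha+\beta)^2\ge4\alpha\beta$ gives

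$$\varepsilon b^2=\frac{4\beta^2}{\varepsilon(\alpha+\beta)^2}\le\frac{\beta}{\varepsilon\alpha}=c .$$

Thus $\kappa b^2=\max(4b^2,2\varepsilon b^2)\le\max(4c^2,2c)=4c^2$, so $\theta_n\le\delta_n$. □

If the kernels are defined, and the envelope holds, on all of $\mathbb R^d$, the same proof applies with $h(x)=-\int_x^\infty h'$ and with $\mu$ equal to Lebesgue measure. There are then no boundary faces, and the sites may occupy any region.

The two remaining proofs concern the printed EEC1 and are not needed for Proposition 1.

**Proof of Proposition 2.** In this proof we use the original coordinates on $[0,1]^2$, with $\lambda=\rho\le1$ to be chosen.

*The covariance.* Let $U_1,U_2,U_3$ be the open $\|\cdot\|_1$-balls of radius $1/5$ centered at $(1/6,1/2)$, $(1/2,1/2)$ and $(5/6,1/2)$. Consecutive balls overlap, and $U_1\cap U_3=\emptyset$. Fix smooth functions $0\le\psi_i\le1/2$, with $\psi_i$ positive exactly on $U_i$. For an integer $N\ge1$, put

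$$\chi(x,y)=\cos(2\pi N(x+y)),\qquad \Phi=(\psi_1,\;N^{-1}\chi\psi_2,\;\psi_3)',$$

$$P=\int\Phi\Phi'\,\mathrm dF,\qquad E=\int\Phi\Phi'\,\mathrm d\Delta .$$

Since $\operatorname{tr}P\le3/4$, the matrix $Q=(I-P)/\lambda$ is positive definite. Take $k(\mathbf s,\mathbf t)=\Phi(\mathbf s)'Q^{-1}\Phi(\mathbf t)$. The components of $\Phi$ are linearly independent, and form a basis of $\mathcal C$ with Gram matrix $Q$. Their Gram matrices under the two inner products in (1) are $I-E$ and $I$. Therefore

$$w_n(\mathbf s,\mathbf t)=\Phi(\mathbf s)'(I-E)^{-1}\Phi(\mathbf t),\qquad G_\lambda(\mathbf s,\mathbf t)=\Phi(\mathbf s)'\Phi(\mathbf t).$$

The oscillating term of $G_\lambda$ carries a factor $N^{-2}$. So $G_\lambda$ and its derivatives in $\mathbf s$ up to order two are bounded by a constant $C$ independent of $N$ and $\rho$. They vanish when $\|\mathbf s-\mathbf t\|_1>2/5$. As $\alpha+\varepsilon=10$, the EEC1 holds with $K_\lambda/\rho=Ce^{4/\rho}$.

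*The design.* Sample sites independently from the probability density $1-\chi$, and note that $|\int_0^x\int_0^y\chi|\le(\pi N)^{-2}$. By the Glivenko–Cantelli theorem and the law of large numbers, for each $N$ there is a finite design with $D_n\le N^{-2}$ for which $E$ is within $N^{-2}$ of $\int\Phi\Phi'\chi\,\mathrm dF$ in every entry. Fix such a design. Like any finite design, it can be continued to a sequence whose empirical distributions converge to $F$.

We have $E_{13}=0$. As $N\to\infty$, the Riemann–Lebesgue lemma gives

$$E\to0,\qquad NE_{12}\to\tfrac12\int\psi_1\psi_2>0,\qquad NE_{23}\to\tfrac12\int\psi_2\psi_3>0 .$$

*The comparison.* The point $\mathbf s=(0,1/2)$ lies only in $U_1$, and $\mathbf t=(1,1/2)$ lies only in $U_3$. Thus $G_\lambda(\mathbf s,\mathbf t)=0$, while

$$N^2w_n(\mathbf s,\mathbf t)=\psi_1(\mathbf s)\psi_3(\mathbf t)\frac{N^2E_{12}E_{23}}{\det(I-E)}\longrightarrow a>0,$$

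where $a$ does not depend on $\rho$. Choose $\rho$ so small that $10C^2e^{-1/\rho}<a$. Since $4c^2<5$, for large $N$ we have $\delta_n\le5Ce^{4/\rho}N^{-2}\le1/2$. The right side of (3) is then at most

$$2\delta_nCe^{4/\rho}e^{-9/\rho}\le10C^2e^{-1/\rho}N^{-2}.$$

For large $N$ this is less than $w_n(\mathbf s,\mathbf t)$, so (3) fails. □

**Proof of Proposition 3.** Return to units of $\rho$, in which $F$ has density at most $\rho^2\|f\|_\infty$. In $T_j$, apply (6) only in the odd variables $\mathbf u_1,\mathbf u_3,\dots$. Each factor $G$ is then differentiated in at most one argument, so the EEC1 and the symmetry of $G$ suffice. As in (8), $|T_j|$ is at most $M^{j+1}$ times the integral of $H_j$, taken against $\kappa D_n\mu$ in each odd variable and against $F+F_n$ in each even variable.

With the odd variables fixed, the integral over the even ones factors. Each even variable enters through a function $h(\mathbf u)=e^{-\beta\|\mathbf p-\mathbf u\|_1-\beta\|\mathbf u-\mathbf q\|_1}$, where $\mathbf p$ and $\mathbf q$ are its neighbors in the chain. This is a product of univariate Lipschitz functions, so the derivation of (6) applies to it, and $|\partial^Ah|\le(2\beta)^{|A|}h$ holds $m_A$-almost everywhere. By (6) and (7),

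$$\int h\,\mathrm d(F+F_n)=2\int h\,\mathrm dF-\int h\,\mathrm d\Delta\le\left(2\rho^2\|f\|_\infty+\max(1,\beta)^2\kappa D_n\right)\int h\,\mathrm d\mu=\frac{\Lambda_n}{Mb^2}\int h\,\mathrm d\mu .$$

Lemma 4 now gives

$$|T_j(\mathbf s,\mathbf t)|\le M\theta_n^{\lceil j/2\rceil}\Lambda_n^{\lfloor j/2\rfloor}e^{-\alpha\|\mathbf s-\mathbf t\|_1}.$$

Since $\theta_n\Lambda_n<1$, the last term of (9) again tends to zero. The result follows from

$$\sum_{j\ge1}\theta_n^{\lceil j/2\rceil}\Lambda_n^{\lfloor j/2\rfloor}=\frac{\theta_n(1+\Lambda_n)}{1-\theta_n\Lambda_n}. \qquad\square$$
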